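# ETH-tight bounds for the separable local Hamiltonian problem at small error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $l$-local Hamiltonian be shared by a fixed number $k\ge2$ of parties, each holding $n$ qubits, and put $d=2^n$. Its ground energy can be computed in time polynomial in $d$. For its least energy over separable states, the epsilon-net method of Shi and Wu takes quasi-polynomial time. We determine how far this can be improved, assuming the Exponential Time Hypothesis (ETH). Fix $l\ge 2$, and let the additive error be $2^{-p}$, where $p$ is a mildly regular function with $C\log n\le p\le \mathrm{poly}(n)$ and $C$ is a large enough constant. Then the optimal running time is
$$2^{\Theta\left(n^{\lfloor l/2\rfloor}\min\{n,p\}\right)}.$$
For two parties and two-qubit interactions, this is $d^{\Theta(\log\log d)}$ at sufficiently small inverse polynomial error and $d^{\Theta(\log d)}$ at error $2^{-n}$. For nearest-neighbor ladders of large constant local dimension, the two-local lower bound holds up to a factor $\log n$ in the exponent.

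## 1 Introduction

A familiar way to simplify a many-body problem is to cut the system into a few parts and ignore the entanglement between them. A product of two $n$-qubit states has $O(2^n)$ parameters rather than $4^n$, so one might expect the best product state to be easier to find than the ground state. However, the restriction also turns an eigenvalue computation into a nonconvex optimization. This paper measures the cost of that change.

**Problem 1.** Fix $k,l\ge2$. The input is a Hamiltonian $H=\sum_iH_i$ on $k$ parties of $n$ qubits each. The terms act on distinct sets of at most $l$ qubits, have entries with rational real and imaginary parts, and satisfy $\|H_i\|\le1$. Estimate
$$\mathrm{OptSep}(H)=\min\,\langle H,\rho_1\otimes\cdots\otimes\rho_k\rangle$$
with additive error $2^{-p}$, where $\rho_t$ ranges over the states of party $t$.

Shi and Wu [SW11] solve Problem 1 by enumerating an epsilon-net for the expectation values of $O(n^l)$ observables. For $p\ge\log n$ this takes time $2^{O(n^lp)}$, which is quasi-polynomial in $d=2^n$ and $2^p$. Kamminga and Rudolph [KR24] later improved the dependence on the error, using an algorithm of Grigoriev and Pasechnik [GP05]. Neither method reaches the time $\mathrm{poly}(d)$ of exact diagonalization.

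**Earlier hardness results.** For general operators, optimization over separable states is NP-hard [Gur03]. Under ETH it needs time superpolynomial in $d$ even at constant error [HM13]. The operators in those reductions do not have constant locality.

For local Hamiltonians, Chailloux and Sattath [CS12] proved that the bipartite problem with inverse polynomial gap is QMA-complete, just like the unconstrained problem. It also inherits fine-grained lower bounds for the unconstrained problem, such as those of [CHLS26]. When every qubit is a separate party, the problem is NP-complete [KPT+24]. All these results are consistent with a $\mathrm{poly}(d)$ algorithm for Problem 1, and we know of no published bound that excludes one.

**Our contributions.** We find the exponent of the running time up to a constant factor, jointly in the number of qubits and the precision. Call an integer function $p=p(n)$ *admissible* if it is nondecreasing, polynomially bounded, computable in time $\mathrm{poly}(n)$, and satisfies $p(n+1)\le 2p(n)$.

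**1.** The first result covers every fixed locality.

**Theorem 1** (Informal. See Sections 2 and 4). *Fix $k,l\ge2$, and let $p\ge C\log n$ be admissible, with $C$ a large enough constant. Problem 1 can be solved in time $2^{O(n^{\lfloor l/2\rfloor}\min\{n,p\})}$. Under ETH it cannot be solved in time $2^{o(n^{\lfloor l/2\rfloor}\min\{n,p\})}$.*

**Corollary 1.** *Assume ETH and let $k=l=2$. The optimal running time is $2^{\Theta(n\log n)}$ at error $n^{-C}$, for every large enough constant $C$. It is $2^{\Theta(n^2)}$ at error $2^{-n}$.*

The upper bound follows from the known algorithms after regrouping the terms of $H$. Our contribution is the lower bound. It fits a hard instance with $n^{\lfloor l/2\rfloor}b$ Boolean variables into $O(n)$ qubits, where $b=\Theta(\min\{n,p\})$. One party stores the assignment in $n^{\lfloor l/2\rfloor}$ small amplitudes, with $b$ bits in each. The other holds a superposition of claims, each asserting that some constraint is satisfied. False claims are penalized, and a rank-one term counts the true ones. The main difficulty is to reach locality $l$ with only $O(n)$ extra qubits, which rules out the usual one gadget per interaction.

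**2.** The phenomenon does not depend on long-range interactions.

**Problem 2** (Ladder version). Alice holds a row of $n$ qubits, and Bob holds a row of $n$ sites of dimension $17\cdot2^7$. The Hamiltonian has one term of norm at most $1$ for each pair of adjacent sites in a row, and one for each rung joining the two sites at the same position. Estimate $\mathrm{OptSep}(H)$ across the cut between the rows, with additive error $2^{-p}$.

**Theorem 2** (Informal. See Sections 2 and 5). *Let $p\ge C\log n$ be admissible, with $C$ a large enough constant. Problem 2 can be solved in time $2^{O(n\min\{n,p\})}$. Under ETH it cannot be solved in time $2^{o(n\min\{n,p\}/\log n)}$.*

Several ingredients are borrowed. Blier and Tapp [BT09] store an NP witness in the amplitudes of unentangled states. Packing many bits into a few real coordinates is familiar from parameterized geometry, for example [KKW15]. The rank-one term is that of analog Grover search [FG98]. Our gadgets adapt those of [KKR06, OT08]. The ladder construction combines a moving head, as in [AGIK09], with the automaton form of matrix product operators [CB08].

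**Open problems.** We do not optimize $C$, and our results do not determine the complexity at larger errors. For ladders, a factor $\log n$ remains in the exponent. In particular, Theorem 2 excludes time $2^{O(n)}$ for ladders only when $p=\omega(\log n)$.

**Organization.** Section 2 gives the upper bounds. Section 3 constructs a hard Hamiltonian that is not yet local. Section 4 makes it $l$-local, and Section 5 places it on a ladder. The perturbation estimates are proved in Appendix A.

**Notations.** We write $[m]=\{0,\dots,m-1\}$. Logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $|H|$ is the length of the description of $H$. Except for ladders, $s=\lfloor l/2\rfloor$. For an operator $H$ on Alice and Bob and a unit vector $\psi$ of Alice, put $H_\psi=(\langle\psi|\otimes I)H(|\psi\rangle\otimes I)$. Then
$$\mathrm{OptSep}(H)=\min_\psi\lambda_{\min}(H_\psi).\tag{1}$$
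The name of one of Bob's qubits also denotes the projector $|1\rangle\langle1|$ on it. Thus a polynomial in these names is a diagonal operator.

## 2 Upper bounds

For a list $\mathcal Q=(Q_1,\dots,Q_M)$ of Hermitian operators in dimension $d$, let $\mathrm{SP}(\mathcal Q)\subseteq\mathbb R^M$ be the set of vectors $(\langle Q_i,\rho\rangle)_i$, where $\rho$ ranges over all states. We use two known algorithms. In the two facts and in Lemma 3, factors polynomial in the bit length of the data are omitted.

**Fact 1** ([SW11, Section 2]). *Suppose $\|Q_i\|\le w$, where $w\ge2$, and let $0<\epsilon\le1$. In time $(wM/\epsilon)^{O(M)}\mathrm{poly}(d)$ one can list a set whose Hausdorff distance from $\mathrm{SP}(\mathcal Q)$, in the $\ell_1$ norm, is $O(\epsilon)$.*

**Fact 2** ([GP05, Theorem 1.2 and Corollary 1.6]). *Let $Q:\mathbb R^{v}\to\mathbb R^{M}$ be a quadratic map and $g$ a polynomial of degree $\Delta$, both with integer coefficients. Whether $g\circ Q$ has a real zero can be decided in time $(\Delta v)^{O(M)}$.*

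**Lemma 3.** *Fix $k$. Suppose each party has dimension at most $d$ and a given list of at most $M$ Hermitian operators of norm at most $w$, where $w\ge2$. Suppose the energy of every product state is a given multilinear function $F(\vec q_1,\dots,\vec q_k)$ of the vectors of expectation values, and the absolute values of the coefficients of $F$ sum to at most $w$. Then $\mathrm{OptSep}(H)$ can be estimated with error $\delta\le1$ in time*
$$\min\left\{(wM/\delta)^{O(M)},\ d^{O(M)}\right\}\cdot\mathrm{poly}(d,\log(w/\delta)).$$

*Proof.* On vectors with entries $O(w)$, the function $F$ is $w^{O(1)}$-Lipschitz. For the first bound, apply Fact 1 to each party with $\epsilon=\delta/w^{O(1)}$, and minimize $F$ over the product of the nets.

For the second bound, it suffices to consider pure states $\psi_1,\dots,\psi_k$. Take their real and imaginary parts as variables, together with one more real variable $y$. Then $\mathrm{OptSep}(H)\le E$ if and only if
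$$\sum_t(\|\psi_t\|^2-1)^2+(F+y^2-E)^2$$
has a real zero. This is a polynomial of constant degree in $O(M)$ quadratic forms of $O(d)$ variables. Clear denominators, apply Fact 2, and use binary search on $E$. ∎

**Theorem 4.** *For $\log n\le p\le\mathrm{poly}(n)$, Problem 1 can be solved in time $2^{O(n^s\min\{n,p\})}\mathrm{poly}(|H|)$, and Problem 2 in time $2^{O(n\min\{n,p\})}\mathrm{poly}(|H|)$.*

*Proof.* For Problem 1, expand $H=\sum_Ph_PP$ in Pauli strings of weight at most $l\le2s+1$. If a string has weight greater than $s$ on one party, its total weight on the other parties is at most $s$.

Put two kinds of operators in the list of party $t$. First, include all Pauli strings on that party of weight at most $s$. Second, for each string $P'$ of weight at most $s$ on the other parties, include $\sum_{P_t}h_{P_t\otimes P'}P_t$, where $P_t$ runs over the strings on party $t$ of weight greater than $s$. The hypotheses of Lemma 3 now hold with $M=O(n^s)$, $w=n^{O(1)}$ and $d=2^n$.

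For Problem 2, list the identity, the Hamiltonian within each row, and the $O(1)$ tensor factors of each rung term. This gives $M=O(n)$, $w=n^{O(1)}$ and $d=2^{O(n)}$. ∎

## 3 The main reduction

In this section $s\ge1$ is fixed, and $m\ge2$ and $b\ge1$ are integers. A quantity is *moderate* if it is at most $(m2^b)^{O(1)}$, with an exponent depending only on the fixed parameters.

### The source problem

An assignment of bits to the vertices of a directed multigraph *cuts* an arc if the tail receives $0$ and the head receives $1$. Let $\mu$ be the largest number of arcs cut by an assignment. Loops are never cut, so we may use them as padding. We assume throughout that some arc is not a loop, so that $\mu\ge1$.

**Fact 3.** *Under ETH, no algorithm computes $\mu$ in time $2^{o(N)}$ for directed multigraphs with at most $N$ vertices and $N$ arcs.*

We recall the standard reduction. By the sparsification lemma [IPZ01], ETH excludes algorithms for 3SAT that are subexponential in the number of variables plus clauses. Replace a clause $\ell_1\vee\ell_2\vee\ell_3$ by the not-all-equal constraints $(\ell_1,\ell_2,y)$ and $(\neg y,\ell_3,z)$, where $y$ is fresh and $z$ is common to all clauses. Take the literals as vertices, join complementary literals, and add a triangle for each constraint. The formula is satisfiable exactly when some cut contains every edge between complementary literals and two edges of every triangle. Finally, replace each edge by two opposite arcs.

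From now on the vertex set is $[m]^s\times[b]$. We view an assignment as a map $x:[m]^s\to[2^b]$ from *addresses* to *words*. The vertex $(S,j)$ receives bit $j$ of the word $x_S$.

### Storing an assignment

Alice has $s$ blocks of $m$ qubits. For an address $S=(S_1,\dots,S_s)$, let $|S\rangle$ be the string with a single $1$ in each block, at position $S_t$ in block $t$. Let $\sigma_S$ be the product of the operators $|0\rangle\langle1|$ on these $s$ qubits.

**Lemma 5.** *Let $\kappa>0$.*

1. *For every unit vector $\psi$ there is an assignment $x$ such that $\|(\kappa\sigma_S-\alpha)\psi\|^2\ge1/4$ for all addresses $S$ and all words $\alpha\ne x_S$.*
2. *For every assignment $x$ there is a unit vector $\psi$ such that $\|(\kappa\sigma_S-x_S)\psi\|^2\le m^s2^{4b}/\kappa^2$ for all $S$.*

*Proof.* For the first part, let $x_S$ be a word nearest to the complex number $\kappa\langle\psi|\sigma_S|\psi\rangle$. Every other word $\alpha$ is at distance at least $1/2$ from that number. By Cauchy–Schwarz,
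$$\|(\kappa\sigma_S-\alpha)\psi\|\ge|\kappa\langle\psi|\sigma_S|\psi\rangle-\alpha|\ge 1/2.$$

For the second part, put $\tilde\psi=|\vec0\rangle+\kappa^{-1}\sum_Tx_T|T\rangle$. The operator $\sigma_S$ maps $|S\rangle$ to $|\vec0\rangle$, and it annihilates $|\vec0\rangle$ and every other $|T\rangle$. Therefore
$$(\kappa\sigma_S-x_S)\tilde\psi=-\frac{x_S}{\kappa}\sum_Tx_T|T\rangle .$$
The squared norm of this vector is at most $m^s2^{4b}/\kappa^2$. Since $\|\tilde\psi\|\ge1$, normalizing preserves the bound. ∎

### Counting the cut arcs

A *claim* consists of an arc, say from $(S^0,j^0)$ to $(S^1,j^1)$, and two words $\alpha^0,\alpha^1$ such that bit $j^r$ of $\alpha^r$ equals $r$ for $r=0,1$. The claim is *true for $x$* if $\alpha^r=x_{S^r}$ for both $r$. An arc has exactly one true claim if $x$ cuts it, and none otherwise.

For $r=0,1$, Bob has an address register $u^r$, consisting of $s$ blocks of $m$ qubits, and a word register $a^r$ of $b$ qubits. He may have further qubits. Define
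$$u^r_S=\prod_{t=1}^su^r_{t,S_t},\qquad \hat a^r=\sum_{j\in[b]}2^ja^r_j .$$

**Definition 1.** A *checker* for the graph consists of a diagonal operator $G$ on Bob's qubits, a tensor product $\chi$ of one-qubit unit vectors, and a rational number $\omega>0$, with the following properties.

- The entries of $G$ are nonnegative integers.
- The strings $z$ with $G(z)=0$ are in bijection with the claims. The string of a claim holds $|S^r\rangle$ in $u^r$ and the binary expansion of $\alpha^r$ in $a^r$.
- Each such string satisfies $|\langle z|\chi\rangle|^2=\omega$, and $1/\omega$ is moderate.

Sections 4 and 5 use different checkers in the same construction.

---

1. Given a checker $(G,\chi,\omega)$, set $\Lambda=\lceil90/\omega\rceil$ and $\kappa=\Lambda m^s4^b$.
2. Couple the two parties by
$$D=\sum_{r=0}^1\ \sum_{S\in[m]^s}u^r_S\,(\kappa\sigma_S-\hat a^r)^*(\kappa\sigma_S-\hat a^r).$$
3. Return $H_\star=\Lambda(G+D)-|\chi\rangle\langle\chi|$.

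---

**Figure 1.** The Hamiltonian of a checker.

**Theorem 6.** *The Hamiltonian in Figure 1 satisfies $|\mathrm{OptSep}(H_\star)+\mu\omega|\le\omega/10$.*

*Proof.* For every $\psi$, the operator $(G+D)_\psi$ is diagonal, and its entry at $z$ is at least $G(z)$. At the string of a claim, the entry equals
$$\sum_{r=0}^1\|(\kappa\sigma_{S^r}-\alpha^r)\psi\|^2.\tag{2}$$
For an assignment $x$, let $\Pi_x$ project onto the strings of the claims that are true for $x$. Then $\|\Pi_x\chi\|^2$ is $\omega$ times the number of arcs cut by $x$.

We first bound the energy from above. Take an optimal $x$, take $\psi$ from Lemma 5(2), and let $\phi=\Pi_x\chi/\|\Pi_x\chi\|$. By (2), the energy of $\psi\otimes\phi$ is at most
$$\frac{2\Lambda m^s2^{4b}}{\kappa^2}-\mu\omega\le\frac2\Lambda-\mu\omega\le\frac\omega{10}-\mu\omega.$$

For the lower bound, let $\psi,\phi$ be any unit vectors, and take $x$ from Lemma 5(1). A string outside the range of $\Pi_x$ either has $G(z)\ge1$ or encodes a false claim. Hence $(G+D)_\psi\succeq\frac14(I-\Pi_x)$. Put $t=\|(I-\Pi_x)\phi\|\le1$. Since $\|\Pi_x\chi\|\le1$,
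$$|\langle\chi|\phi\rangle|^2\le(\|\Pi_x\chi\|+t)^2\le\mu\omega+3t.$$
The energy of $\psi\otimes\phi$ is therefore at least
$$\frac{\Lambda t^2}4-3t-\mu\omega\ge-\frac9\Lambda-\mu\omega\ge-\frac\omega{10}-\mu\omega.\qquad∎$$

**Remarks.** The proof uses the product structure to extract one assignment $x$ from $\psi$ that serves for all of Bob's strings. In an entangled state, Alice could store a different assignment for each claim.

## 4 Lower bounds for local Hamiltonians

We make $H_\star$ local with the following lemma, which is proved in Appendix A. Every new qubit belongs to Bob. On new qubit $i$, we write $X_i$ for the bit flip and $\hat n_i$ for $|1\rangle\langle1|$.

**Lemma 7.** *There is an absolute constant $c_0$ such that the following hold whenever $J\ge2$, $0<\eta\le1$ and $\tau\ge c_0J^4/\eta$. All operators named are Hermitian.*

*(a) Let $H=H_0-|\chi\rangle\langle\chi|$, where $\|H_0\|\le J$ and $\chi=\bigotimes_j\chi_j$ is a product state of Bob's qubits. Put $K=\sum_j(I-|\chi_j\rangle\langle\chi_j|)$ and*
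$$H'=H_0+\tau X_1+\tau^2\hat n_1(I+\tau K).$$
*Then $|\mathrm{OptSep}(H')-\mathrm{OptSep}(H)|\le\eta$.*

*(b) Let $H=H_0+\sum_iC_iL_i^2$, where $L_i$ acts only on Bob and commutes with $C_i$. Suppose $\|H_0\|$, $\sum_i\|C_i\|$ and $\sum_i\|L_i\|$ are at most $J$. Put*
$$H'=H_0+\sum_i\left[\tau^3\hat n_i+\tau^2(L_iX_i+C_i\hat n_i)+\tau L_i^2\right].$$
*Then $|\mathrm{OptSep}(H')-\mathrm{OptSep}(H)|\le\eta$.*

*(c) Let $P\succeq0$ have a nonzero kernel and no eigenvalue in $(0,1)$, and let $\|V\|\le J$. Then $\lambda_{\min}(\tau P+V)$ is within $\eta$ of the least eigenvalue of the compression of $V$ to $\ker P$.*

Part (c) is the projection lemma of [KKR06], and is needed only in Section 5. Part (b) is the third-order mediator gadget of [OT08]. We apply it with $C_i$ and $L_i$ equal to long sums, so that one new qubit serves many interactions.

**Lemma 8.** *For each $l\ge2$ there is a constant $c\ge1$ with the following property. Given a directed multigraph with at most $m^sb$ vertices and $m^sb$ arcs, one can compute in time $\mathrm{poly}(m,b)$ a bipartite instance $H$ of Problem 1 and a rational $\gamma\ge(m2^b)^{-c}$. Each party has at most $c(m+b)$ qubits, and*
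$$|\mathrm{OptSep}(H)+\mu\gamma|\le\gamma/5.$$

*Proof.* We construct a checker, describe the terms of $H_\star$, and then reduce their locality.

*The checker.* Pad the graph so that its arcs are indexed by the pairs $(T,i)\in[m]^s\times[b]$. Give the vertex $(S,j)$ the number $j+b\sum_tm^{t-1}S_t$. Let $e_0(T,i)$ and $e_1(T,i)$ be the numbers of the tail and head of arc $(T,i)$.

Besides $u^r$ and $a^r$, Bob has a third address register $\bar u$ and three registers $w^0,w^1,\bar w$ of $b$ qubits each. Define $\bar u_T$ in the same way as $u^r_T$. The *selectors* are $w^0,w^1,\bar w$ and the $3s$ blocks of the address registers. Put
$$\nu^r=\sum_{j\in[b]}j\,w^r_j+b\sum_{t=1}^sm^{t-1}\sum_{i\in[m]}i\,u^r_{t,i}.\tag{3}$$
Writing $|v|$ for Hamming weight, define
$$G=\sum_{\text{selectors }v}(|v|-1)^2+\sum_{r,j}w^r_j(a^r_j-r)^2+\sum_{r,i}\bar w_i\sum_T\bar u_T\,\big(\nu^r-e_r(T,i)\big)^2 .\tag{4}$$
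Every summand takes nonnegative integer values. The first sum vanishes exactly when each selector contains a single $1$. In that case $(\bar u,\bar w)$ selects an arc, and $(u^r,w^r)$ selects the vertex numbered $\nu^r$. The third sum then vanishes exactly when these vertices are the tail and head of the arc. The second vanishes exactly when the selected bit of $a^r$ is $r$. Thus the zeros of $G$ correspond bijectively to the claims.

Let $\chi$ have the factor $(m|0\rangle+|1\rangle)/\sqrt{m^2+1}$ on each address qubit, and $|+\rangle$ on the other $5b$ qubits. A block containing a single $1$ in a specified position has squared amplitude
$$\omega_0=\frac{m^{2m-2}}{(m^2+1)^m}\ge\frac1{3m^2}.$$
We obtain a checker with $\omega=\omega_0^{3s}2^{-5b}$.

*The terms.* A *linear form* is a rational combination of $I$ and the projectors $|1\rangle\langle1|$ on Bob's individual qubits. A *term of degree $q$* is a product $CL_1\cdots L_q$, where the $L_i$ are linear forms and $C$ is an $(l-1)$-local Hamiltonian commuting with all linear forms. Terms of degree at most $1$ are $l$-local.

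The first two sums in (4) are $2$-local. For fixed $r$ and $i$, the summand of the third sum has the form
$$\bar w_i\big(C+C'\nu^r+C''(\nu^r)^2\big),$$
where $C,C',C''$ are combinations of the $\bar u_T$. These are $s$-local, and $s\le l-1$.

Similarly, the part of $D$ with a fixed $r$ and with $S_1=i$ has the form
$$u^r_{1,i}\big(C+C'\hat a^r+C''(\hat a^r)^2\big).$$
Here $C,C',C''$ are sums, over those $S$, of $\prod_{t\ge2}u^r_{t,S_t}$ multiplied by $\kappa^2\sigma_S^*\sigma_S$, by $-\kappa(\sigma_S+\sigma_S^*)$ and by $I$, respectively. They are $(2s-1)$-local, and $2s-1\le l-1$. Hence $\Lambda(G+D)$ is a $2$-local Hamiltonian plus $O(m+b)$ terms of degree at most $3$.

*Reducing the locality.* Let $\eta=\omega/30$. First use Lemma 7(a) to replace $-|\chi\rangle\langle\chi|$ by $2$-local terms. Next rewrite every term of degree $q\ge2$ as
$$CL_1\cdots L_q=\tfrac14CL_3\cdots L_q\,(L_1+L_2)^2-\tfrac14CL_3\cdots L_q\,(L_1-L_2)^2,$$
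and apply Lemma 7(b) to all these summands at once. In the notation of that lemma, the new operators $\hat n_i$, $L_iX_i$ and $L_i^2$ are $2$-local. The remaining operator $C_i\hat n_i$ is a term of degree $q-1$, because $\hat n_i$ is a linear form. After two such rounds the Hamiltonian is $l$-local, and $O(m+b)$ qubits have been added.

In each of the three applications of Lemma 7, summing the absolute values of coefficients gives a moderate bound $J$. So $\tau$ can be a moderate integer, and the coefficients remain rational and moderate. By Theorem 6, the resulting separable optimum is within $\omega/10+3\eta=\omega/5$ of $-\mu\omega$.

Finally, expand in Pauli strings, group them by support, and divide by a moderate integer $R$ that bounds the norm of every group. This gives $H$, with $\gamma=\omega/R$. Every step manipulates $\mathrm{poly}(m,b)$ rational numbers of polynomial length. ∎

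**Theorem 9.** *Fix $k,l\ge2$ and assume ETH. There is a constant $C$ such that, for every admissible $p\ge C\log n$, Problem 1 has no algorithm with running time $2^{o(n^s\min\{n,p\})}\mathrm{poly}(|H|)$.*

*Proof.* Take $c$ from Lemma 8 and let $C=4c$. For large $n$, put
$$m=\left\lfloor \frac n{2c}\right\rfloor,\qquad b=\left\lfloor\frac{\min\{n,p\}}{2c}\right\rfloor,\qquad N(n)=m^sb=\Theta(n^s\min\{n,p\}).$$
The Hamiltonian of Lemma 8 has at most $n$ qubits per party. Add idle qubits and idle parties to obtain an instance with parameters $n$ and $k$. Since
$$\log(5/\gamma)\le3+c\log n+p/2\le p,$$
an estimate with error $2^{-p}$ lies within $2\gamma/5$ of $-\mu\gamma$. It therefore determines the integer $\mu$.

Given a graph with at most $N$ vertices and $N$ arcs, choose the least sufficiently large $n$ with $N(n)\ge N$. Admissibility gives $N(n)=O(N(n-1))$, so $N(n)=O(N)$. An algorithm with the stated running time would compute $\mu$ in time $2^{o(N)}$, contradicting Fact 3. ∎

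**Remarks.** The reduction is deterministic, so randomized ETH gives the same bound for randomized algorithms. When $l=2$, no term acts on two of Alice's qubits. Her optimal state can then be taken to be a product of one-qubit states, so the bound already applies to $n$ classical unit spins coupled to an $n$-qubit quantum system.

## 5 Lower bounds for spin ladders

The checker (4) stores the graph in long-range couplings. A ladder has only $O(n)$ couplings, so we store several arcs in the digits of each coefficient. An arc takes $\Theta(\log n)$ bits to describe, which accounts for the loss in Theorem 2.

Throughout this section $s=1$. Let $\beta=\lceil4\log m\rceil$ and $b=q\beta$, where $q\ge1$ is an integer and $b\le m$.

**Lemma 10.** *There is a constant $c\ge1$ with the following property. Given a directed multigraph with at most $mq$ vertices and $mq$ arcs, one can compute in time $\mathrm{poly}(m)$ an instance $H$ of Problem 2 of length $m+b+1$, and a rational $\gamma\ge(m2^b)^{-c}$, such that $|\mathrm{OptSep}(H)+\mu\gamma|\le\gamma/5$.*

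*Proof.* We build a checker from a constant number of sums of single-site operators. A head moving along Bob's row then evaluates these sums.

*The checker.* After padding, the vertex set is $[m]\times[b]$ and the arcs are indexed by $(T,i)\in[m]\times[q]$. Define $e_0,e_1$ as before, and put
$$e(T,i)=e_0(T,i)+mb\,e_1(T,i),\qquad Y_T=\sum_{i\in[q]}2^{\beta i}e(T,i).$$
Then $e(T,i)<(mb)^2\le2^\beta$, and so $Y_T<2^b$.

Bob has registers $u^0,u^1,\bar u$ of $m$ qubits, registers $w^0,w^1,a^0,a^1,y,f$ of $b$ qubits, and a register $\bar w$ of $q$ qubits. Arrange them on sites $1,\dots,\ell$, where $\ell=b+m$. For $j\in[b]$, site $j+1$ holds qubit $j$ of each $b$-qubit register, and also $\bar w_j$ if $j<q$. For $T\in[m]$, site $b+1+T$ holds $u^0_T,u^1_T,\bar u_T$ and faces Alice's qubit $T$. Each site holds at most seven qubits.

With $\nu^r$ as in (3), let $L_1,\dots,L_{11}$ be the following operators:
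$$\begin{aligned}
&|v|-1&&\text{for }v\in\{u^0,u^1,\bar u,w^0,w^1,\bar w\},\\
&\textstyle\sum_jw^r_ja^r_j-r&&\text{for }r=0,1,\\
&\textstyle\sum_j2^jy_j-\sum_TY_T\bar u_T,\\
&\textstyle\sum_j2^jf_j-(2^\beta-1)\sum_i2^{\beta i}\bar w_i,\\
&\textstyle\sum_j2^{\,j\bmod\beta}f_jy_j-\nu^0-mb\,\nu^1.
\end{aligned}$$
Put $G=\sum_{i=1}^{11}L_i^2$. The first line vanishes exactly when the registers select an arc $(T,i)$ and two vertices. Given this, the third line says that $y$ holds $Y_T$. The fourth says that $f$ has ones exactly in its $i$th group of $\beta$ positions. The fifth then reads $e(T,i)=\nu^0+mb\,\nu^1$, which says that the two vertices are the tail and head of the arc. The second line checks the two bits.

Hence the zeros of $G$ correspond bijectively to the claims. With $\chi$ chosen as in Lemma 8, this is a checker with $\omega=\omega_0^32^{-6b-q}$. Let $H_\star$ be its Hamiltonian.

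*Transfer matrices.* Set $L_{12}=\hat a^0$ and $L_{13}=\hat a^1$. Each $L_i$ is a sum $\sum_tL_{i,t}$ of diagonal operators on single sites, and $L_{12,t}=L_{13,t}=0$ for $t>b$. Write $|\chi\rangle\langle\chi|=\Pi_1\cdots\Pi_\ell$, where $\Pi_t$ is a projector on site $t$. On the qubits of site $t$ tensored with $\mathbb C^{15}$, define
$$W_t=\sum_{i=0}^{13}I\otimes|i\rangle\langle i|+\sum_{i=1}^{13}L_{i,t}\otimes|i\rangle\langle0|+\Pi_t\otimes|14\rangle\langle14|.$$
A product of consecutive $W_t$ has the same form, with the $L_{i,t}$ added and the $\Pi_t$ multiplied. Its norm is thus at most any $B\ge1+\sum_{i,t}\|L_{i,t}\|$. Fix such a moderate integer $B$.

For a number $\epsilon>0$ to be chosen below, let $U_1=\epsilon W_1(|0\rangle+|14\rangle)\langle0|$, and let $U_t=W_t$ for $t\ge2$.

*The head.* Add a site $0$. Give each of the sites $0,\dots,\ell$ a clock with the $17$ basis states $\bullet,\circ,h_0,\dots,h_{14}$. Call a clock string *legal* if

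- every adjacent pair has the form $\bullet\bullet$, $\bullet h_i$, $h_i\circ$ or $\circ\circ$;
- site $0$ shows $\bullet$ or $h_0$, and site $\ell$ does not show $\bullet$.

The legal strings are exactly $\bullet^th_i\circ^{\ell-t}$ for $0\le t\le\ell$, with $i=0$ if $t=0$. Let $P_{\rm clock}$ count the violated conditions. On sites $t-1$ and $t$, define
$$R_t=\sum_{i=0}^{14}\Big(|i\rangle\langle\bullet,h_i|-U_t|i\rangle\langle h_i,\circ|\Big),$$
and put $P=P_{\rm clock}+\sum_{t=1}^\ell R_t^*R_t$. This is a nearest-neighbor Hamiltonian on Bob's row. It preserves the legal subspace and is at least $1$ on its orthogonal complement.

A legal vector is a tuple $\Phi=(\phi_0,\dots,\phi_\ell)$, indexed by the position of the head. Each $\phi_t$ lies in the checker's space tensored with $\mathbb C^{15}$, and $\phi_0=\phi\otimes|0\rangle$ for some $\phi$. With $\xi_t=\phi_t-U_t\phi_{t-1}$, we have $\langle\Phi|P|\Phi\rangle=\sum_t\|\xi_t\|^2$. Hence $\ker P$ consists of the vectors $\Phi(\phi)$ whose components for $t\ge1$ are
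$$\phi_t=\epsilon\Big(\phi\otimes|0\rangle+\sum_{i=1}^{13}\sum_{t'\le t}L_{i,t'}\phi\otimes|i\rangle+\Pi_1\cdots\Pi_t\phi\otimes|14\rangle\Big).\tag{5}$$
They satisfy
$$\|\phi\|^2\le\|\Phi(\phi)\|^2\le(1+2\ell B^2\epsilon^2)\|\phi\|^2.\tag{6}$$

For a general legal $\Phi$, component $t$ of $\Phi-\Phi(\phi)$ equals $\sum_{t'=1}^{t}W_t\cdots W_{t'+1}\xi_{t'}$. By Cauchy–Schwarz,
$$\|\Phi-\Phi(\phi)\|^2\le\ell^2B^2\langle\Phi|P|\Phi\rangle.$$
It follows that $\ell^2B^2P$ has no eigenvalue in $(0,1)$.

*Reading the energy.* On site $\ell$, put
$$V_{\rm end}=\Lambda\sum_{i=1}^{11}|h_i\rangle\langle h_i|-|h_{14}\rangle\langle h_{14}|.$$
On the rung joining Alice's qubit $T$ to site $b+1+T$, put
$$V_T=\Lambda\sum_{r=0}^1u^r_T\,F_{T,r}^*F_{T,r},\qquad F_{T,r}=\kappa\sigma_T\otimes\langle h_0|-I\otimes\langle h_{12+r}|.$$
Let $V=\epsilon^{-2}(V_{\rm end}+\sum_TV_T)$.

Consider the vector $\psi\otimes\Phi(\phi)$. By (5), the quadratic form of $\epsilon^{-2}V_{\rm end}$ on this vector equals that of $\Lambda G-|\chi\rangle\langle\chi|$ on $\psi\otimes\phi$. The partial sums for $L_{12}$ and $L_{13}$ are complete before the head reaches site $b+1$. So the quadratic form of $\epsilon^{-2}V_T$ equals
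$$\Lambda\sum_r\|u^r_T(\kappa\sigma_T-\hat a^r)(\psi\otimes\phi)\|^2 .$$
Adding these contributions gives
$$\langle\Phi(\phi)|V_\psi|\Phi(\phi)\rangle=\langle\phi|(H_\star)_\psi|\phi\rangle.\tag{7}$$

Choose $1/\epsilon$ to be a moderate integer with $2\ell B^2\epsilon^2\|H_\star\|\le\omega/20$. By (6) and (7), for every $\psi$, the least eigenvalue of the compression of $V_\psi$ to $\ker P$ is within $\omega/20$ of $\lambda_{\min}((H_\star)_\psi)$.

Apply Lemma 7(c) with $\eta=\omega/20$ and a moderate integer $\tau$, which can be chosen independently of $\psi$. By (1) and Theorem 6,
$$|\mathrm{OptSep}(\tau\ell^2B^2P+V)+\mu\omega|\le\omega/5.$$
Add idle qubits so that each of Bob's sites has dimension $17\cdot2^7$ and faces a qubit of Alice. Absorb the single-site terms into adjacent pairs. Dividing by a moderate integer gives $H$ and $\gamma$. ∎

**Theorem 11.** *Assume ETH. There is a constant $C$ such that, for every admissible $p\ge C\log n$, Problem 2 has no algorithm with running time $2^{o(n\min\{n,p\}/\log n)}\mathrm{poly}(|H|)$.*

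*Proof.* Take $c$ from Lemma 10 and let $C=10c$. Put
$$m=\left\lfloor\frac{n-1}2\right\rfloor,\qquad q=\left\lfloor\frac{\min\{m,\ p/(2c)\}}\beta\right\rfloor.$$
For large $n$ we have $q\ge1$, $b\le m$ and $m+b+1\le n$. Also $\log(5/\gamma)\le3+c\log n+p/2\le p$. Thus one instance of Problem 2 of length $n$ determines $\mu$ for any graph with at most
$$N(n)=mq=\Theta(n\min\{n,p\}/\log n)$$
vertices and arcs. Since $N(n)=O(N(n-1))$, Fact 3 applies as in the proof of Theorem 9. ∎

**Remarks.** The interaction strengths in both constructions span a range of $2^{O(p)}$. This range is polynomial in $n$ when the error is inverse polynomial. We have made no attempt to reduce the local dimension of the ladder.

## Appendix A. Proof of Lemma 7

All three parts follow from one Schur complement estimate.

**Lemma 12.** *Let*
$$\widetilde H=\begin{pmatrix}A_0&B^*\\B&A_1\end{pmatrix}$$
*be Hermitian, let $H$ be Hermitian on the first block, and let $0<\eta\le1$. Suppose that for every real $E$ with $|E|\le\|H\|+2$,*
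$$A_1-E\succ0\qquad\text{and}\qquad\|A_0-B^*(A_1-E)^{-1}B-H\|\le\eta.$$
*Then $|\lambda_{\min}(\widetilde H)-\lambda_{\min}(H)|\le\eta$.*

*Proof.* For such $E$, we have $\widetilde H\succeq E$ if and only if $A_0-B^*(A_1-E)^{-1}B\succeq E$. The latter holds at $E=\lambda_{\min}(H)-\eta$. It fails whenever $\lambda_{\min}(H)+\eta<E\le\lambda_{\min}(H)+2$. ∎

*Proof of Lemma 7.* For (a) and (b), equation (1) lets us fix $\psi$ and compare the least eigenvalues of $H_\psi$ and $H'_\psi$. Replacing $H_0$ and $C_i$ by $(H_0)_\psi$ and $(C_i)_\psi$ preserves the norm bounds, the commutation relations, and the formulas for $H$ and $H'$. We may therefore assume that all operators act only on Bob. In both parts, the first block is the subspace where all new qubits are $0$. The constants in $O(\cdot)$ below are absolute, and $c_0$ is taken large enough.

(a) The blocks are $A_0=H_0$, $B=\tau I$ and $A_1=\tau^2(I+\tau K)+H_0$. For $|E|\le\|H\|+2$ we have $\|H_0-E\|=O(J)$, while $\tau^2(I+\tau K)\succeq\tau^2$. So $A_1-E\succ0$, and the resolvent identity gives
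$$B^*(A_1-E)^{-1}B=(I+\tau K)^{-1}+O(J/\tau^2).$$
The kernel of $K$ is spanned by $\chi$, and its other eigenvalues are at least $1$. Hence $(I+\tau K)^{-1}$ is within $1/\tau$ of $|\chi\rangle\langle\chi|$, and Lemma 12 applies.

(b) Let $|e_i\rangle$ be the state in which only new qubit $i$ is $1$. Then
$$A_0=H_0+\tau\sum_iL_i^2,\qquad B=\tau^2\sum_iL_i\otimes|e_i\rangle,\qquad\|B\|\le\tau^2J.$$
On the second block, let $\hat N=\sum_i\hat n_i\succeq I$, and let $V$ be the compression of $\sum_i(L_iX_i+C_i\hat n_i)$, so that $\|V\|\le2J$. For $|E|\le\|H\|+2=O(J^3)$,
$$A_1-E=\tau^3\left(\hat N+\tau^{-1}V+O(J^2/\tau^2)\right)\succ0 .$$
Expanding the inverse gives
$$(A_1-E)^{-1}=\tau^{-3}\hat N^{-1}-\tau^{-4}\hat N^{-1}V\hat N^{-1}+O(J^2/\tau^5).$$
The range of $B$ lies in the subspace $\hat N=1$. Each $X_i$ changes $\hat N$ by one, so the compression of $V$ to this subspace is $\sum_iC_i\otimes|e_i\rangle\langle e_i|$. Therefore
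$$B^*(A_1-E)^{-1}B=\tau\sum_iL_i^2-\sum_iL_iC_iL_i+O(J^4/\tau).$$
Since $L_iC_iL_i=C_iL_i^2$, subtracting this from $A_0$ leaves $H+O(J^4/\tau)$. Lemma 12 applies.

(c) Take $\ker P$ as the first block of $\tau P+V$, and let $H=A_0$ be the compression of $V$ to it. Then $\|B\|\le J$. For $|E|\le J+2$, we have $A_1-E\succeq\tau-2J-2\ge\tau/2$. Thus $\|B^*(A_1-E)^{-1}B\|\le2J^2/\tau\le\eta$, and Lemma 12 completes the proof. ∎
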